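\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathsf D_{\mathrm{KL}}}
\newcommand{\EX}{\mathsf E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cC}{\mathcal C}
\newcommand{\Risk}{\mathfrak R}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\h}{\widehat}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clip}{clip}

\title{Two Rollouts Suffice:\\ Minimax Rates for Exact Answer-Level Fine-Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

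\begin{document}
\maketitle
\tableofcontents
\clearpage

\begin{abstract}
Answer-Level Fine-Tuning (ALFT) with an entropy objective uses the logarithm of
an answer's probability as its reward, and every estimate of this reward from
$K$ rollouts is biased. We show that the bias puts no floor on the error of the
learned policy, and we find the minimax error for every group size. Let the
entropy and KL weights be $\alpha$ and $\beta=1-\alpha$. Suppose there are $S$
answers and the optimal policy belongs to a given class of size $e^d$. With $N$
prompts and $K\ge2$ rollouts per prompt, the minimax excess objective is, up to
logarithmic factors,
\[
 \min\Big\{1,\ \frac dN+S^{\alpha}\Big(\frac d{NK}\Big)^{\beta}
 +\Big(\frac{Sd}{NK^2}\Big)^{\beta}\Big\}.
\]
The result needs no coverage assumption, no lower bound on answer probabilities
and no repeated prompts. Consistency is impossible with one rollout, and it is
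impossible at every fixed group size if the class need not contain the optimum.
The optimal learner is information-theoretic. We also give a logistic loss on
three rollouts, trainable by gradient descent, whose unique minimizer is the
exact optimum.
\end{abstract}

\section{Introduction}

Many goals in training a reasoning model concern the distribution of its final
answers. \citet{MSW} formalized this as Answer-Level Fine-Tuning (ALFT) and
expressed it as a Distributional Alignment Game. A central example rewards the
entropy of the answers while a KL penalty keeps the policy near a reference
model. The policy gradient of this objective involves the log-probability of an
answer. That probability is a sum over an unknown set of traces, so in practice
it is estimated from the $K$ rollouts drawn for the prompt.

\citet{MSZ} studied the resulting bias. The expectation of any function of $K$
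rollouts is a polynomial in the answer probabilities, and they deduce that the
least possible gradient-weighted bias has order $1/K^2$. They offer two remedies:
change the game so that the reward is a polynomial, or keep the logarithm and
accept an approximate equilibrium. Their guarantee for the second assumes a lower
bound on the answer probabilities, and its error does not vanish with more
prompts.

This leaves the question that motivates the study of the bias. \emph{Can the
logarithmic objective itself be optimized exactly with small groups, and how many
prompts and rollouts does that take?} We answer both parts when the policy class
contains the optimum. The starting point is that the optimal policy's likelihood
ratio encodes the answer probabilities up to an unknown factor for each prompt.
A candidate policy therefore predicts which traces will share an answer. Such a
prediction can be tested without estimating any logarithm. We prove the
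following.

\begin{itemize}
\item \textbf{An Exact Loss from Three Rollouts:} Agreement among three reference
rollouts is a Bradley--Terry comparison. The corresponding preference loss has
the ALFT optimum as its unique minimizer (Theorem~\ref{th:loss}).

\item \textbf{The Minimax Rate for Every Group Size:} Our main result
(Theorem~\ref{th:main}) determines the optimal error jointly in $N$, $K$, $S$ and
$d$, up to logarithms. The error tends to zero already for $K=2$. If the entropy
weight is at least the KL weight, $K=2$ is also an optimal way to spend a fixed
budget of rollouts.

\item \textbf{What Exactness Requires:} One rollout is not enough
(Theorem~\ref{th:lower}), and realizability cannot be dropped
(Proposition~\ref{prop:agnostic}). Sampling only from the reference model loses
at least half of the optimal exponent (Proposition~\ref{prop:samplers}).
\end{itemize}

\paragraph{Related Work.}
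\emph{Finite groups:} The closest work is \citet{MSZ}. For the logarithm of a
success probability, \citet{Tajwar} optimize a series truncated at the group
size. \citet{Gao} give unbiased gradients for general group-dependent rewards,
including at $K=2$. These objectives are polynomials of degree at most $K$.
Polynomial approximation also governs entropy estimation \citep{Jiao,WuYang}.
Bias can be removed with an unbounded number of samples \citep{IBS}, or with a
separate function class rich enough to represent the dual variable \citep{Dai}.
We use neither.

\emph{Preferences and sharpening:} Reading a reward off a likelihood ratio is the
idea of DPO \citep{DPO}. Frequent answers are used as preferred responses by
\citet{Prasad}, and rare ones by \citet{Lanchantin}. Theorem~\ref{th:loss}
identifies a sampling rule under which such training is exact. \citet{Arzhantsev}
target powers of the answer marginal at inference time. \citet{Huang} prove
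minimax bounds for self-improvement with a realizable class; their reward is the
trace log-likelihood, which is observed exactly.

\emph{Tools:} We use conditional likelihood \citep{Andersen}, collision counts
\citep{GR}, U-statistics \citep{Hoeffding}, conditional sampling \citep{CRS}, and
estimation by pairwise tests between convex sets \citep{LeCam,Birge}. The main
new step is a test that stays valid when an imperfect sampler misses part of an
answer's traces. It lets us refine the sampler over many stages while its errors
compound by only a constant factor.

\paragraph{Organization.}
Section~\ref{sec:prelim} gives the model and the main theorem.
Section~\ref{sec:loss} presents the exact loss. Sections~\ref{sec:upper}
and~\ref{sec:lower} prove the upper and lower bounds, and
Section~\ref{sec:guidance} draws consequences for the choice of group size.

\section{Preliminaries: Answer-Level Fine-Tuning from Finite Groups}
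\label{sec:prelim}

Let $\cX$ and $\cY$ be finite sets of prompts and traces, of any size. A parser
$\EX\colon\cX\times\cY\to[S]$, with $S\ge2$, assigns an answer to each trace. A
policy $\pi$ induces an answer distribution $\nu_\pi(\cdot|x)$. Given a reference
policy $\pi_0$ of full support and a prompt distribution $\mathcal D$, the
objective is
\[
 \cJ(\pi)=\E_{x\sim\mathcal D}\,\cJ_x(\pi),\qquad
 \cJ_x(\pi)=-\alpha H(\nu_\pi(\cdot|x))+\beta\,\KL(\pi(\cdot|x)\|\pi_0(\cdot|x)),
\]
where $H$ is Shannon entropy and $\alpha,\beta>0$. We rescale so that
$\alpha+\beta=1$. A known reward $r(x,y)$ can be included by replacing $\pi_0$
with the policy proportional to $\pi_0e^{r/\beta}$.

When a prompt is fixed we omit it. We write $P=\pi_0(\cdot|x)$ and
$\av a=\sum_yP(y)a(y)$. The traces with a given answer $z$ form a \emph{class},
whose $P$-mass is $p_z$. We write $p(y)$ for the mass of the class of $y$.

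\begin{lemma}[Optimal Policy]\label{lem:opt}
The minimizer of $\cJ_x$ is $\pi^*(y)=P(y)p(y)^{-\alpha}/Z$, where
$Z=\sum_zp_z^\beta\in[1,S]$. Moreover,
\[
 \beta\,\KL(\pi\|\pi^*)\le\cJ_x(\pi)-\cJ_x(\pi^*)\le\KL(\pi\|\pi^*).
\]
\end{lemma}

\begin{proof}
Since $\nu_{\pi^*}(z)=p_z^\beta/Z$, every trace $y$ with answer $z$ satisfies
$\alpha\log\nu_{\pi^*}(z)+\beta\log(\pi^*(y)/P(y))=-\log Z$. Hence
$\cJ_x(\pi)=-\log Z+\alpha\KL(\nu_\pi\|\nu_{\pi^*})+\beta\KL(\pi\|\pi^*)$. Apply
the data processing inequality.
\end{proof}

\textbf{The Learning Problem.} The learner knows $\pi_0$, $S$, $\beta$ and a
policy class $\Pi$. It does not know $\mathcal D$ or $\EX$. It receives $N$
independent prompts. For each, it chooses at most $K$ traces, possibly at random
and adaptively, and observes their answers. Each such observation is a
\emph{rollout}. Computation with the known policies is not charged. The learner
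then outputs any policy $\h\pi$. Define
\[
 \Risk(N,K,S,d)=\inf_{\text{learners}}\ \sup\ \E\big[\cJ(\h\pi)-\cJ(\pi^*)\big],
\]
where the supremum is over all instances with $\pi^*\in\Pi$ and
$\log|\Pi|\le d$.

Throughout, $d\ge1$ and $L=\lceil\log_2(8NKS^2)\rceil$. The letters $c,C$ denote
positive constants that depend only on $\beta$, and $a\lesssim b$ means
$a\le CL^Cb$.

\begin{theorem}[Minimax Rate of ALFT]\label{th:main}
Let $d\ge CL$ and
\begin{equation}\label{eq:rate}
 \rho=\min\Big\{1,\ \frac dN+S^{\alpha}\Big(\frac d{NK}\Big)^{\beta}
 +\Big(\frac{Sd}{NK^2}\Big)^{\beta}\Big\}.
\end{equation}
If $K\ge2$, then $c\rho/L\le\Risk(N,K,S,d)\le CL^C\rho$. If $K=1$, then
$\Risk(N,1,S,d)\ge c$.
\end{theorem}

\begin{proof}
Combine Theorems~\ref{th:upper} and~\ref{th:lower}.
\end{proof}

\section{An Exact Loss from Three Rollouts}\label{sec:loss}

We begin with the simplest way around the bias. For a policy of full support, put
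$h_\pi=-\alpha^{-1}\log(\pi/\pi_0)$. By Lemma~\ref{lem:opt}, $h_{\pi^*}$ equals
$\log p$ plus a function of the prompt. Draw $y_1,y_2,y_3$ independently from
$P$, with answers $z_1,z_2,z_3$, and define
\begin{equation}\label{eq:loss}
 \ell(\pi)=\sum_{i=1}^2\one\{z_3=z_i\}\,
 \log\frac{e^{h_\pi(y_1)}+e^{h_\pi(y_2)}}{e^{h_\pi(y_i)}},
 \qquad \cL(\pi)=\E\,\ell(\pi).
\end{equation}
If $z_3=z_1\ne z_2$, this is the DPO loss that prefers the minority trace $y_2$.
A unanimous triple counts as a tie.

\begin{theorem}[Exactness and Calibration]\label{th:loss}
Among policies of full support, $\pi^*$ minimizes $\cL$, and it is the unique
minimizer on the support of $\mathcal D$. If $|\log(\pi/\pi_0)|\le B$ and
$|\log(\pi^*/\pi_0)|\le B$, then
\[
 \cJ(\pi)-\cJ(\pi^*)\le C_{B,\beta}\,S\,\big(\cL(\pi)-\cL(\pi^*)\big).
\]
\end{theorem}

\begin{proof}
Given $x,y_1,y_2$, let $q_\pi$ be the distribution on $\{1,2\}$ proportional to
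$e^{h_\pi(y_i)}$. The event $z_3=z_i$ has probability
$p(y_i)=(p(y_1)+p(y_2))\,q_{\pi^*}(i)$. Therefore
\begin{equation}\label{eq:excess}
 \cL(\pi)-\cL(\pi^*)=\E\big[(p(y_1)+p(y_2))\,\KL(q_{\pi^*}\|q_\pi)\big].
\end{equation}
This vanishes exactly when $a=\log(\pi/\pi^*)$ is constant in $y$ at each prompt
in the support, that is, when $\pi=\pi^*$ there.

Under the boundedness assumption, nonzero class masses differ by a factor of at
most $e^{2B/\alpha}$, so $p\ge e^{-2B/\alpha}/S$. The logits in
\eqref{eq:excess} are bounded as well. Strong convexity of the logistic loss on
bounded intervals shows that \eqref{eq:excess} is at least
$c_{B,\beta}S^{-1}\E_x\Var_P(a)$. The policies $\pi_u\propto\pi^*e^{ua}$,
$u\in[0,1]$, satisfy $\pi_u\le e^{2B}P$. Thus
$\KL(\pi\|\pi^*)=\int_0^1u\Var_{\pi_u}(a)\,du\le e^{2B}\Var_P(a)$, and
Lemma~\ref{lem:opt} finishes the proof.
\end{proof}

\paragraph{Discussion.}
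Consider the policies $\pi_\theta\propto\pi_0e^{\theta\cdot\phi}$ with
$\|\phi\|_2\le1$ and $\|\theta\|_2\le B/2$, and suppose one of them is $\pi^*$.
The normalizer cancels in \eqref{eq:loss}, and the loss is convex and Lipschitz
in $\theta$. One pass of averaged projected stochastic gradient descent therefore
has expected excess objective $O_{B,\beta}(S/\sqrt N)$. This is consistent with
the lower bound of \citet{MSZ}, because $\nabla\ell$ is an unbiased gradient of a
different function with the same minimizer.

Boundedness excludes very rare answers, which are the ones that the entropy term
promotes most. The next section removes that assumption.

\section{The Optimal Learner via Multiscale Collision Tests}\label{sec:upper}

In this section $K\ge2$. Two reference rollouts both land in a class of mass
$p_z$ with probability only $p_z^2$. To learn about rare classes we must
oversample them, which requires knowing where they are. We resolve this
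circularity one scale at a time, using the current estimate to guide the next
round of sampling.

\subsection{Profiles and the Unknown Scale}

Fix a prompt. If a candidate $\pi(\cdot|x)$ is not optimal for any parser with
values in $[S]$, replace it with $P$, which is optimal for the constant parser.
This does not change $\pi^*$. Every candidate is now proportional to
$Pp'^{-\alpha}$ for the mass function $p'$ of some parser. Its \emph{profile} is
$f=p'/\lambda'$, where the \emph{scale} $\lambda'>0$ is fixed by
\begin{equation}\label{eq:norm}
 \av{\log(1+f)}=1.
\end{equation}
The learner knows $f$, since it is the multiple of $(\pi/P)^{-1/\alpha}$ that
satisfies \eqref{eq:norm}. We identify candidates with their profiles and write
$\pi_f\propto Pf^{-\alpha}$. The true profile is $f_*=p/\lambda$. The true scale
$\lambda$ depends on the prompt and is unknown.

Put $I_f=\av{1/f}$ and $Q_f=e\av{f^{-1/2}}^2$. Every profile satisfies
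\begin{equation}\label{eq:facts}
 \frac1{4S}\le\lambda'\le1,\quad f\le4S,\quad I_f\le\lambda'S,\quad
 Q_f\ge1,\quad \av{f^{-\alpha}}\ge\frac1e,\quad
 \Big\langle\frac f{1+f}\Big\rangle\ge\frac1L .
\end{equation}
Indeed, $\av{\log(1+p')}<1$ gives $\lambda'\le1$, and
$1\ge\av{\log f}\ge-\log(S\lambda')$ gives $\lambda'\ge1/(eS)$. The average
$\av{1/p'}$ is the number of nonempty classes. Jensen's inequality gives
$\av{f^{-a}}\ge e^{-a}$ for $a>0$. The last bound follows from \eqref{eq:norm}
and
\begin{equation}\label{eq:log}
 \log(1+s)\le\frac s{1+s}\big(1+\log(1+s)\big)\le\frac{Ls}{1+s}
 \qquad(0\le s\le4S).
\end{equation}
We compare profiles by their mean squared relative difference,
\[
 \Delta(f,f')=\av{\psi^2},\qquad \psi=\frac{|f-f'|}{f\vee f'}\le1.
\]

\begin{lemma}[From Profiles to the Objective]\label{lem:convert}
For any profile $f$, with $\Delta=\Delta(f,f_*)$ and $I=I_f+I_{f_*}$,
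\[
 \cJ_x(\pi_f)-\cJ_x(\pi^*)\le
 CL\min\Big\{1,\frac{\Delta^\beta I^\alpha}{\av{f_*^{-\alpha}}}\Big\}+\frac CN .
\]
\end{lemma}

\begin{proof}
Let $\mathsf H^2=\sum_y(\sqrt{\pi_f(y)}-\sqrt{\pi^*(y)})^2\le2$. We have
$|f^{-\alpha/2}-f_*^{-\alpha/2}|\le\psi\,(f\wedge f_*)^{-\alpha/2}$. Apply
$\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|b\|$ in $L^2(P)$, and then H\"older's
inequality:
\[
 \mathsf H^2\le\frac{4\av{\psi^2(f\wedge f_*)^{-\alpha}}}{\av{f_*^{-\alpha}}}
 \le\frac{4\Delta^\beta I^\alpha}{\av{f_*^{-\alpha}}}.
\]
By Lemma~\ref{lem:opt}, the ratio $r=\pi_f/\pi^*$ is at most $Sp'^{-\alpha}$, so
$\E_{\pi_f}r^\beta\le S\sum_z(p'_z)^{\beta-\alpha\beta}\le S^2$. Write
$\KL(\pi_f\|\pi^*)=\E_{\pi^*}[r\log r-r+1]$ and split at $M=(NS^2)^{2/\beta}$.
For $r\le M$ the integrand is at most $C(1+\log M)(\sqrt r-1)^2$, which
contributes at most $CL\mathsf H^2$. The remainder is at most
$\E_{\pi_f}[\one\{r>M\}\log r]\le(2/\beta)M^{-\beta/2}S^2=2/(\beta N)$. Apply
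Lemma~\ref{lem:opt}.
\end{proof}

The next two lemmas deal with the unknown scale. The first gives a linear
functional of $p$ that equals $\lambda$ whichever of two candidates is true. The
second gives a rough upper bound on $\lambda$.

\begin{lemma}[A Common Scale Functional]\label{lem:gauge}
For profiles $f,f'$ there is a function $g$, symmetric in the pair, such that
$\av{fg}=\av{f'g}=1$ and $0\le g\le2L^2/(1+f\vee f')$.
\end{lemma}

\begin{proof}
Let $g_0=\int_0^1(1+uf+(1-u)f')^{-1}du$ and $M=f\vee f'$. Then
$(f-f')g_0=\log(1+f)-\log(1+f')$, so $\av{fg_0}=\av{f'g_0}$ by \eqref{eq:norm}.
By \eqref{eq:log}, $1/(1+M)\le g_0\le\log(1+M)/M\le L/(1+M)$. The common average
is therefore at least $\frac12\av{M/(1+M)}\ge1/(2L)$. Divide $g_0$ by it.
\end{proof}

\begin{lemma}[Pilot Estimate]\label{lem:pilot}
While leaving at least $\max\{2,K/2\}$ rollouts unused, the learner can compute
$\bar\lambda>0$ such that, with probability at least $1-N^{-2}$,
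\begin{equation}\label{eq:pilot}
 \lambda\le\bar\lambda\le2\lambda+128L^5/K.
\end{equation}
\end{lemma}

\begin{proof}
If $K<128L^5$, take $\bar\lambda=1$. Otherwise draw
$k=\lfloor K/2\rfloor\ge64L^5$ rollouts from $P$. Let
$\Phi(l)=\sum_zp_z\log(1+p_z/l)$, and let $\h\Phi$ be the same sum with empirical
frequencies. Both decrease in $l$. Define $\bar\lambda$ by
$\h\Phi(\bar\lambda)=1-1/(4L)$.

We have $\Phi(\lambda)=1$. Concavity of the logarithm and \eqref{eq:facts} give
$\Phi(2\lambda)\le1-1/(2L)$. For $l\ge\lambda$, the map $q\mapsto q\log(1+q/l)$
on $[0,1]$ has first derivative in $[0,L]$ and second derivative in $[0,2/l]$.
Hence $0\le\E\h\Phi(l)-\Phi(l)\le1/(kl)$, and changing one rollout changes
$\h\Phi(l)$ by at most $L/k$. By McDiarmid's inequality, a one-sided deviation of
$1/(8L)$ has probability at most $e^{-2L}$. So, with probability at least
$1-2e^{-2L}\ge1-N^{-2}$, we have
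$\h\Phi(\lambda)\ge1-1/(4L)\ge\h\Phi(2\lambda+8L/k)$. This implies
\eqref{eq:pilot}.
\end{proof}

\subsection{Collision Statistics under a Guided Sampler}

Set $R=32L^2$ and $t_j=8S\,2^{-j}$. The \emph{levels} are $t_1,\dots,t_L$. Note
that $t_1=4S$ and $t_L\le1/(NKS)$. A \emph{guide} profile $\h f$ defines
\begin{equation}\label{eq:design}
 B_t=\{y:\h f(y)\le R^2t\},\qquad \mu=\frac1L\sum_tP(\cdot\,|B_t),\qquad
 w=P/\mu,
\end{equation}
with the convention $P(\cdot\,|\emptyset)=P$. On $B_t$ we have $w\le LP(B_t)$.
Since $B_{t_1}=\cY$, we have $w\le L$ everywhere.

Draw $n\ge\max\{2,K/2\}$ independent rollouts $(y_i,z_i)$ from $\mu$. For $B=B_t$
and a function $a$ supported on $B$, define
\[
 U(a,B)=\frac1{n(n-1)}\sum_{i\ne j}w(y_i)w(y_j)\,a(y_i)\,
 \one\{y_j\in B,\ z_i=z_j\}.
\]
Let $p_B(y)\le p(y)$ be the $P$-mass of the part of the class of $y$ that lies in
$B$.

\begin{lemma}[Moments of the Collision Statistic]\label{lem:U}
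We have $\E U(a,B)=\av{a\,p_B}$ and
\[
 \Var U(a,B)\le16L^2\Big(\frac{\av{a^2p^2}}K+\frac{P(B)^2\av{a^2p}}{K^2}\Big).
\]
In particular, if $g$ comes from a pair that contains $f_*$, then
\begin{equation}\label{eq:Ug}
 \E U(g,\cY)=\lambda,\qquad
 \Var U(g,\cY)\le64L^6\big(\lambda^2/K+\lambda/K^2\big).
\end{equation}
The same two conclusions hold for $U(g,\cY)$ when $\mu=P$.
\end{lemma}

\begin{proof}
The mean follows from $\mu w=P$. Let $k(y,y')$ be the summand. Its conditional
mean given $y$ is $w(y)a(y)p_B(y)$. Its conditional mean given $y'$ is
$w(y')\one_B(y')\sum_yP(y)a(y)$, summed over the class of $y'$. Both have second
moment at most $L\av{a^2p^2}$, the latter by Cauchy--Schwarz within each class.
Also $\E k^2\le L^2P(B)^2\av{a^2p}$. Symmetrizing $k$ preserves these bounds. A
symmetric U-statistic of order two has variance
$[4(n-2)\sigma_1^2+2\sigma_2^2]/(n(n-1))$, where $\sigma_1^2$ and $\sigma_2^2$
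are the variances of the conditional mean and of the kernel \citep{Hoeffding}.
This gives the variance bound. For \eqref{eq:Ug}, use $p=\lambda f_*$ and
Lemma~\ref{lem:gauge}. When $B=\cY$ the argument uses only $w\le L$, so it covers
$\mu=P$.
\end{proof}

\subsection{A Test That Tolerates an Imperfect Guide}

Collisions inside $B_t$ measure $p_{B_t}$ rather than $p$. The difference is
unknown, but each candidate implies a convex constraint on it. Fix a pair $f,f'$
and a level $t$, and put
\begin{gather*}
 T=B_t\cap\{f\vee f'\le t\},\qquad \eta_f=P(\{f\le t\}\setminus B_t),\\
 \cC_f=\big\{u\colon T\to(0,\infty)\ :\ u\le f,\ \
 \av{\one_T(f/u-1)}\le\eta_f\big\}.
\end{gather*}
Define $\eta_{f'}$ and $\cC_{f'}$ in the same way. Both sets are nonempty,
compact and convex. Let $(u,u')\in\cC_f\times\cC_{f'}$ be a closest pair in
$L^2(P)$, chosen once for the unordered pair and extended by zero outside $T$.
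Define
\begin{gather*}
 \xi=\frac{u-u'}t,\qquad D=\av{\xi^2},\qquad b=\frac{\av{\xi(u+u')}}{2t},\qquad
 \chi_t=1+\frac{P(B_t)^2}t,\\
 V=U(\xi/t,B_t)-b\,U(g,\cY),\qquad
 \sigma=2560L^6\Big(\frac{\bar\lambda}K+\frac{\chi_t}{K^2}\Big).
\end{gather*}
The \emph{score} of $f$ against $f'$ is $s_t(f,f')=\frac12\clip(V/\sigma)$, where
$\clip$ projects onto $[-1,1]$. The learner can compute it, and
$s_t(f',f)=-s_t(f,f')$. For the analysis, put $v_t=1/K+\chi_t/(\lambda K^2)$.

\begin{lemma}[Validity for Every Guide]\label{lem:test}
Condition on the prompt and on a pilot value that satisfies \eqref{eq:pilot}. For
every guide, level $t$ and profile $f'$, with $D$ computed from the pair
$(f_*,f')$,
\[
 \E\,e^{-s_t(f_*,f')}\le1-cL^{-11}\min\{1,D/v_t\}.
\]
\end{lemma}

\begin{proof}
\textbf{Mean.} Write $B=B_t$. We claim that $u_0=p_B/\lambda$, restricted to $T$,
belongs to $\cC_{f_*}$. It is positive on $T$ and at most $f_*$. The nonnegative
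function $f_*/u_0-1=p/p_B-1$, integrated over the part of a class inside $B$,
gives at most the mass of that class outside $B$. Summing over the classes in
$\{f_*\le t\}$ proves the claim.

Since $(u,u')$ is a closest pair, $\av{\xi(u_0-u)}\ge0$. Also
$\av{\xi u}/t=b+D/2$. By Lemma~\ref{lem:U},
\[
 \E V=\lambda\big(\av{\xi u_0}/t-b\big)\ge\lambda D/2 .
\]

\textbf{Variance.} On $T$ we have $p\le\lambda t$ and $u+u'\le2t$. The second
bound gives $b^2\le D$. Lemma~\ref{lem:U} now yields
$\Var V\le160L^6\lambda D\,(\lambda/K+\chi_t/K^2)$. Put $W=V/\sigma$ and
$m=\E W$. By \eqref{eq:pilot},
\[
 \Var W\le m/8,\qquad m\ge cL^{-11}D/v_t .
\]

\textbf{Clipping.} Let $\bar W=\clip(W)$, and use
$e^{-\bar W/2}\le1-\bar W/2+\bar W^2/4$. If $m\le1$, then $\E W^2\le9m/8$. As
$\bar W\ge W-W^2/4$, we get $\E\bar W\ge23m/32$, and hence
$\E e^{-\bar W/2}\le1-5m/64$. If $m>1$, then $1-\bar W\le2(1-W/m)_+$. The right
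side has mean $\E|1-W/m|\le8^{-1/2}$, so $\E e^{-\bar W/2}\le15/16$. In both
cases $\E e^{-\bar W/2}\le1-\min\{1,m\}/16$.
\end{proof}

\subsection{Screening Candidates by Their Collision Rate}

By \eqref{eq:facts}, a candidate $f$ can be true only if $\lambda\ge I_f/S$. A
large $I_f$ is costly in Lemma~\ref{lem:convert}, so we test this implication
separately. This step gives the sharp dependence on $S$.

Let $N>L$, $n_0=\lfloor N/(L+1)\rfloor$ and $\Lambda=d+\log(4NL^2)$. Then
$\Lambda/n_0\lesssim d/N$. For an ordered pair $(f,f')$ and a prompt, define
\begin{equation}\label{eq:screen}
\begin{gathered}
 \kappa=\min\{1,K\Delta(f,f')\},\qquad \omega=K^2\Delta(f,f')/Q_{f'},\\
 Y=\min\{\kappa,\omega U(g,\cY)\},\qquad
 Y'=\frac{\min\{\kappa,\omega I_f/S\}}{130L^6},
\end{gathered}
\end{equation}
where $U$ uses $K$ rollouts from $P$. Sum these quantities over $n_0$ prompts.
\emph{Discard} $f$ if $\sum Y'>4\sum Y+5\Lambda$ for some $f'$.

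\begin{lemma}[Screening]\label{lem:screen}
With probability at least $1-1/N$, the profile $f_*$ is kept, and every kept $f$
satisfies
\[
 \E_x\min\{\kappa,\omega I_f/S\}\lesssim\E_x\min\{\kappa,\omega\lambda\}+d/N,
\]
where $\kappa$ and $\omega$ belong to the pair $(f,f_*)$.
\end{lemma}

\begin{proof}
Take a pair that contains $f_*$ and a prompt with $\kappa>0$. Let
$Z=\omega U(g,\cY)/\kappa\ge0$ and $q=\E Z=\omega\lambda/\kappa$. Since
$\omega/\kappa\le K^2$, \eqref{eq:Ug} gives $\Var Z\le64L^6(q^2+q)$. By
Cauchy--Schwarz,
\[
 \E\min\{1,Z\}\ge\E\frac Z{1+Z}\ge\frac{q^2}{q+\E Z^2}
 \ge\frac{\min\{1,q\}}{130L^6}.
\]
Together with Jensen's inequality, this shows that
\begin{equation}\label{eq:Y}
 \min\{\kappa,\omega\lambda\}/(130L^6)\le\E[Y|x]\le\min\{\kappa,\omega\lambda\},
\end{equation}
which is also true when $\kappa=0$.

For i.i.d.\ variables $X\in[0,1]$, Chernoff's bound shows that each of
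$\sum X\le2n_0\E X+\Lambda$ and $n_0\E X\le2\sum X+2\Lambda$ fails with
probability at most $e^{-\Lambda}$. We use at most $4|\Pi|$ of these
inequalities. For a pair $(f_*,f')$, \eqref{eq:facts} and \eqref{eq:Y} give
$\E Y'\le\E Y$. Thus $\sum Y'\le2n_0\E Y+\Lambda\le4\sum Y+5\Lambda$, and $f_*$
is kept. If $f$ is kept, the pair $(f,f_*)$ satisfies
$n_0\E Y'\le8\sum Y+12\Lambda\le16n_0\E Y+20\Lambda$. Apply the upper bound in
\eqref{eq:Y}.
\end{proof}

\subsection{Algorithm: Multiscale Collision Tournament}

\begin{algorithm}[ht]
\caption{\textsc{Multiscale Collision Tournament}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Class $\Pi$, reference $\pi_0$, group size $K\ge2$, $N>L$ prompts.
\STATE Convert $\Pi$ to profiles and screen them on $n_0$ prompts. If none is
kept, return $\pi_0$.
\STATE Let $\h f_0$ be any kept profile.
\FOR{$j=1,\dots,L$}
\STATE Take $n_0$ fresh prompts. On each, compute $\bar\lambda$ and draw the
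remaining rollouts from \eqref{eq:design} with guide $\h f_{j-1}$.
\STATE Let $\Sigma_t(f,f')$ be the sum of $s_t(f,f')$ over these prompts.
\STATE Let $\h f_j$ minimize $\max_{t,f'}\Sigma_t(f',f)$, where $f$ and $f'$
range over the kept profiles.
\ENDFOR
\STATE Return $\pi_{\h f_L}$.
\end{algorithmic}
\end{algorithm}

Let $D_{j,t}$ and $v_{j,t}$ be the values of $D$ and $v_t$ for the pair
$(f_*,\h f_j)$ under the guide $\h f_{j-1}$. At each prompt, put
\[
 \zeta_0=\max_{j,t}\frac{D_{j,t}}{v_{j,t}},\qquad
 v=\frac1K+\frac{Q_{f_*}}{\lambda K^2}.
\]
The tests control $\zeta_0$. A trace that the guide has misplaced may escape
later tests, and its absence distorts the measured mass of its whole class. If
each stage multiplied the misplaced mass by a constant, the final bound would
lose a power of $N$. The following deterministic lemma shows that the factor per
stage is only $1+O(1/L)$.

\begin{lemma}[Errors Do Not Compound]\label{lem:propagate}
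At every prompt, $\Delta(\h f_L,f_*)\lesssim\zeta_0v+1/(NK)$.
\end{lemma}

\begin{proof}
Define the shells and their sets of gross errors by
\[
 F_{j,t}=\{t/2<\h f_j\vee f_*\le t\},\qquad
 G_{j,t}=F_{j,t}\cap\{\h f_j\wedge f_*\le t/R\}.
\]
Let $X_0=\emptyset$, $X_j=X_{j-1}\cup\bigcup_{t\ge t_j}G_{j,t}$ and
$\varepsilon_j=P(X_j)$. Profiles are at most $4S=t_0/2$, so for every $j\ge0$,
\begin{equation}\label{eq:good}
 \h f_j\vee f_*\le\max\{R(\h f_j\wedge f_*),\ t_j/2\}\qquad\text{outside }X_j .
\end{equation}

\textbf{Step 1 (What the guide covers).} Fix $j\ge1$ and a level $t\ge t_j$. Use
the notation of the test of $(f_*,\h f_j)$ with guide $\h f_{j-1}$. By
\eqref{eq:good},
\[
 \{f_*\le Rt\}\subseteq B_t\cup X_{j-1},\quad
 B_t\subseteq\{f_*\le R^3t\}\cup X_{j-1},\quad
 \{\h f_j\le t\}\subseteq\{f_*\le Rt\}\cup X_j .
\]
It follows that $\eta_{f_*}\le\varepsilon_j$, $\eta_{\h f_j}\le\varepsilon_j$ and
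$F_{j,t}\setminus X_{j-1}\subseteq T$.

Call the level \emph{thin} if $P(f_*\le t)\le\varepsilon_{j-1}/R$. In that case
$P(F_{j,t})\le\varepsilon_j/R$. If the level is not thin, Markov's inequality
gives
\[
 P(B_t)\le2R\,P(f_*\le R^3t)\le2R\,(R^3t)^{1/2}\av{f_*^{-1/2}}.
\]
Then $\chi_t\le5R^5Q_{f_*}$, and so $D_{j,t}\le\bar D:=5R^5\zeta_0v$.

\textbf{Step 2 (Gross errors).} Let $y\in G_{j,t}\cap T$, and suppose that
$f_*(y)>t/2$ and $\h f_j(y)\le t/R$. The other case is symmetric. We have
$u'(y)\le t/R$. If $u(y)\ge2t/R$, then $|\xi(y)|\ge1/R$. Otherwise
$f_*(y)/u(y)-1>R/4-1\ge R/8$. Markov's inequality and the constraints that define
$\cC_{f_*}$ and $\cC_{\h f_j}$ give
\[
 P(G_{j,t}\cap T)\le R^2D_{j,t}+\frac8R\big(\eta_{f_*}+\eta_{\h f_j}\big).
\]
Whether or not the level is thin, we conclude that
$P(G_{j,t}\setminus X_{j-1})\le R^2\bar D+16\varepsilon_j/R$. Sum over at most
$L$ levels and recall that $R=32L^2$:
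\[
 \varepsilon_j\le\varepsilon_{j-1}+LR^2\bar D+\frac{\varepsilon_j}{2L}.
\]
Since $(1-1/(2L))^{-L}\le2$, this gives $\varepsilon_L\le2L^2R^2\bar D$.

\textbf{Step 3 (All errors).} Take $j=L$. On $F_{L,t}\cap T$,
\[
 \psi\le2\Big(|\xi|+\frac{f_*-u}t+\frac{\h f_L-u'}t\Big).
\]
For $0<u\le f\le t$ we have $((f-u)/t)^2\le1-u/f\le f/u-1$. At a level that is
not thin, the set $F_{L,t}\cap T$ therefore contributes at most
$12(\bar D+2\varepsilon_L)$ to $\av{\psi^2}$. At a thin level it contributes at
most $\varepsilon_L$. Every trace outside these sets lies in $X_L$ or in
$\{f_*\le t_L\}$, and the latter has mass at most $t_LI_{f_*}\le1/(NK)$. Thus
$\Delta(\h f_L,f_*)\le12L(\bar D+2\varepsilon_L)+\varepsilon_L+1/(NK)$.
\end{proof}

\subsection{Convergence Guarantee}

\begin{theorem}[Upper Bound]\label{th:upper}
For all $K\ge2$ and $d\ge1$, we have $\Risk(N,K,S,d)\le CL^C\rho$, with $\rho$ as
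in \eqref{eq:rate}.
\end{theorem}

\begin{proof}
Put $\delta=d/N$. By Lemma~\ref{lem:convert}, every possible output, including
$\pi_0$, has excess at most $CL$. This settles the cases $N\le L$ and $\rho=1$.
It also lets us ignore events of probability $O(1/N)$. Run Algorithm~\ref{alg}.
For the analysis, replace any pilot value that violates \eqref{eq:pilot} with
$\lambda$. This changes the run with probability at most $1/N$. Work on the event
of Lemma~\ref{lem:screen}.

\textbf{Step 1 (The tournaments).} Condition on the past at stage $j$. Let
$m_t(f)=cL^{-11}\E_x\min\{1,D/v_t\}$ for the pair $(f_*,f)$, with $c$ from
Lemma~\ref{lem:test}. That lemma gives
$\E e^{-\Sigma_t(f_*,f)}\le e^{-n_0m_t(f)}$. By Markov's inequality and a union
bound, with probability at least $1-1/N$,
\[
 \Sigma_t(f_*,f)\ge n_0m_t(f)-\Lambda
 \qquad\text{for all stages, levels and candidates.}
\]
Antisymmetry gives $\max_{t,f'}\Sigma_t(f',f_*)\le\Lambda$. By the choice of
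$\h f_j$, also $\Sigma_t(f_*,\h f_j)\le\Lambda$, and so
$m_t(\h f_j)\le2\Lambda/n_0$. Summing over $j$ and $t$ gives
$\E_x\min\{1,\zeta_0\}\lesssim\delta$.

\textbf{Step 2 (The final profile).} Let $f=\h f_L$, and let
$\Delta,\kappa,\omega$ belong to the pair $(f,f_*)$. By
Lemma~\ref{lem:propagate},
\[
 \min\{\kappa,\omega\lambda\}\le\min\{1,2\Delta/v\}\lesssim\min\{1,\zeta_0\}+1/N .
\]
Hence $\E_x\min\{\kappa,\omega\lambda\}\lesssim\delta$, and
Lemma~\ref{lem:screen} gives $\E_x\min\{\kappa,\omega I_f/S\}\lesssim\delta$. Put
$I=I_f+I_{f_*}\le2S$ and $\zeta=\min\{K\Delta,\omega I/S\}$. Since
$I_{f_*}/S\le\lambda$, we obtain
\begin{equation}\label{eq:zeta}
 \E_x\min\{1,\zeta\}\lesssim\delta,\qquad
 \Delta=\zeta\max\Big\{\frac1K,\frac{SQ_{f_*}}{K^2I}\Big\}.
\end{equation}

\textbf{Step 3 (The objective).} Let $A=\av{f_*^{-\alpha}}\ge1/e$. By
\eqref{eq:zeta},
\[
 \frac{\Delta^\beta I^\alpha}A\le\zeta^\beta\Big[\frac{I^\alpha}{K^\beta A}
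 +\Big(\frac S{K^2}\Big)^\beta\,\frac{Q_{f_*}^\beta I^{1-2\beta}}A\Big].
\]
The first term in the bracket is at most $CS^\alpha K^{-\beta}$. If
$\beta\le1/2$, Jensen's inequality gives $\av{f_*^{-1/2}}\le A^{1/(2\alpha)}$.
Then $Q_{f_*}^\beta\le eA^{\beta/\alpha}\le CA$, and the second term is at most
$CS^\alpha K^{-2\beta}$. If $\beta>1/2$, H\"older's inequality gives
$\av{f_*^{-1/2}}^{2\beta}\le A\,I_{f_*}^{2\beta-1}$, and the second term is at
most $C(S/K^2)^\beta$. In both cases the bracket is at most $C\Gamma$, where
$\Gamma=S^\alpha K^{-\beta}+(S/K^2)^\beta$.

With $\bar\zeta=\min\{1,\zeta\}$ we have
$\min\{1,\Gamma\zeta^\beta\}\le\bar\zeta+\Gamma\bar\zeta^\beta$.
Lemma~\ref{lem:convert}, Jensen's inequality and \eqref{eq:zeta} now give
$\cJ(\pi_f)-\cJ(\pi^*)\lesssim\delta+\Gamma\delta^\beta$, as claimed.
\end{proof}

\section{Fundamental Limits}\label{sec:lower}

\subsection{The Matching Lower Bound}

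The three terms of \eqref{eq:rate} reflect three obstacles. Some kinds of prompt
are never seen. Some sets of rare answers are never hit. Others are hit, but too
few collisions occur to tell them apart from common answers. One construction
captures all three.

\begin{theorem}[Lower Bound]\label{th:lower}
Let $d\ge CL$. Then $\Risk(N,K,S,d)\ge c\rho/L$ for all $K\ge2$, and
$\Risk(N,1,S,d)\ge c$.
\end{theorem}

\begin{proof}
Let $M_0=\lceil16^{1/\alpha}\rceil$ and
$d'=\lfloor d/\log(M_0+16NK)\rfloor$. Then $d'\ge1$ and $d'\ge cd/L$. We will
choose an integer $M$ with $M_0\le M\le M_0+16NK$, and a number $q\in(0,1]$.

\textbf{Construction.} There are $d'$ types of prompt, each of probability
$q/d'$. The remaining prompts have a constant parser. The mass is spread over so
many prompts that a repeat among $N$ draws has probability at most $1/8$. The
trace space consists of $M$ blocks of $s$ traces, and $\pi_0$ is uniform. Type
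$i$ has a hidden special block $\theta_i$, with $\theta$ uniform on $[M]^{d'}$.
We use two families of parsers.

In \emph{family A}, $s=S-1$. The traces of the special block have $s$ distinct
answers, and all other traces share the remaining answer. By
Lemma~\ref{lem:opt}, the optimal policy gives the special block mass
$m\ge\frac12\min\{1,s^\alpha M^{-\beta}\}$.

In \emph{family B}, $s=\lfloor S/2\rfloor$. Independently at each prompt, each
block is mapped to the symbols $[s]$ by a uniformly random bijection. The answer
of a trace is its symbol together with a bit that says whether its block is
special. These $2s$ answers are then renamed by a uniformly random permutation,
again independently at each prompt. Here
$m=1/(1+(M-1)^\beta)\ge\frac12M^{-\beta}$.

In both families $m\ge8/M$, and $\pi^*$ depends only on $\theta$. Let $\Pi$
consist of these $M^{d'}\le e^d$ policies. It suffices to bound the risk averaged
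over the random parser.

\textbf{Coupling.} Fix a type $i$. Consider the \emph{null run} of the learner,
in which type $i$ has no special block. In family A, call a block \emph{exposed}
if it is queried at a prompt of type $i$. In family B, call it exposed if, at
some prompt of type $i$, one of its queried traces has the same answer as a
queried trace of another block. In family B we may reveal the renaming gradually,
by giving each newly seen answer a uniformly random unused name. With this
coupling, in either family, the true run equals the null run unless $\theta_i$ is
exposed in the null run.

Suppose that the null run exposes at most $M/4$ blocks in expectation. Let
$\h m_b$ be the mass that its output gives to block $b$, averaged over the
prompts of type $i$. At least half of the blocks have $\h m_b\le2/M\le m/4$. The
null run is independent of $\theta_i$. So, with probability at least $1/4$, the
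runs agree and $\h m_{\theta_i}\le m/4$. On this event, convexity, data
processing and the Hellinger lower bound on KL divergence give
$\E_x[\KL(\h\pi\|\pi^*)\mid\text{type }i]\ge(\sqrt m-\sqrt{m/4})^2=m/4$. Summing
over types and using Lemma~\ref{lem:opt},
\begin{equation}\label{eq:lb}
 \Risk\ge\beta qm/16 .
\end{equation}

\textbf{Choice of parameters.} Each choice below exposes at most $M/4$ blocks in
expectation, so \eqref{eq:lb} applies.
\begin{enumerate}
\item Take family A with $M=M_0$ and $q=\min\{1,d'/(4N)\}$. Type $i$ appears with
probability at most $1/4$. We get $\Risk\ge c\min\{1,d'/N\}$.

\item Take family A with $q=1$ and $M=\max\{M_0,\lceil4NK/d'\rceil\}$. Type $i$
receives at most $NK/d'$ queries in expectation. We get
$\Risk\ge c\min\{1,S^\alpha(d'/(NK))^\beta\}$.

\item If $K\le\lfloor S/2\rfloor/2$, take family B with $q=1$ and
$M=\max\{M_0,\lceil32NK^2/(d's)\rceil\}$. Suppose no prompt repeats. Given the
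symbols already revealed, a new trace has a symbol that is uniform on at least
$s/2$ values. It matches an earlier trace with probability at most $2K/s$, and a
match exposes at most two new blocks. Allowing for repeats, the expected number
of exposed blocks is at most $4NK^2/(d's)+M/8\le M/4$. We get
$\Risk\ge c\min\{1,(Sd'/(NK^2))^\beta\}$. For larger $K$ we have $S/K\le6$, and
this bound follows from the previous one.

\item If $K=1$, take family B with $q=1$ and $M=M_0$. No block is exposed unless
a prompt repeats. We get $\Risk\ge c$.
\end{enumerate}
The first three bounds together give $\Risk\ge c\rho/L$.
\end{proof}

\subsection{The Insufficiency of Reference and On-Policy Sampling}

\begin{proposition}[Restricted Samplers]\label{prop:samplers}
Let $S=3$ and $|\Pi|=2$, with $\pi^*\in\Pi$. A learner that draws every rollout
from $\pi_0$ has worst-case expected excess at least $c(NK^2)^{-\beta/2}$. A
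learner that draws every rollout from an adaptively chosen member of
$\Pi\cup\{\pi_0\}$ has worst-case expected excess at least $c(NK^2)^{-1/2}$.
\end{proposition}

\begin{proof}
Take three traces with reference probabilities $1-\tau$, $\tau/2$ and $\tau/2$,
where $\tau\le1/2$. The first trace has its own answer. The two rare traces share
an answer in one instance and have different answers in the other. Rename the
answers at random at each prompt, and make the probability of a repeated prompt
at most $1/8$. The two optimal policies give the rare pair odds
$(\tau/(1-\tau))^\beta$ and $2^\alpha(\tau/(1-\tau))^\beta$. Their squared
Hellinger distance is thus at least $c\tau^\beta$, and each gives the rare pair
mass at most $2\tau^\beta$.

Let $a=1/(2K\sqrt N)$. Choose $\tau=a$ for the first claim and $2\tau^\beta=a$
for the second. Each rollout is rare with conditional probability at most $a$, so
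some group contains two rare rollouts with probability at most $NK^2a^2/2=1/8$.
The two runs can therefore be coupled to agree with probability at least $3/4$.
The triangle inequality for the Hellinger distance and Lemma~\ref{lem:opt} give
expected excess at least $c\tau^\beta$ in one of the instances.
\end{proof}

For fixed $K$, $S$ and $d$, Theorem~\ref{th:upper} gives $N^{-\beta}$ up to
logarithms. Reference sampling is therefore always suboptimal. Sampling from the
candidate policies, even from $\pi^*$ itself, is suboptimal when $\beta>1/2$.

\subsection{Realizability Cannot Be Dropped}

\begin{proposition}[An Error Floor without Realizability]\label{prop:agnostic}
For every $K$ there is $c_{K,\beta}>0$ with the following property. For every $N$
and every learner, some instance with $S=4$ and $|\Pi|=2$ has
$\E\cJ(\h\pi)-\min_{\pi\in\Pi}\cJ(\pi)\ge c_{K,\beta}$.
\end{proposition}

\begin{proof}
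Take an even $n>K$, let $\cY=\{1,2\}\times[n]$, and let $\pi_0$ be uniform.
Independently at each prompt, give each half of $\cY$ a uniformly random $n$-bit
string of prescribed parity. The answer of a trace is its half together with its
bit. In one world the first half is even and the second is odd. In the other
world the parities are reversed. Any $K$ of the bits are uniform, so the worlds
are indistinguishable unless a prompt repeats.

Let $h$ be the binary entropy, and let $H_0$ and $H_1$ be the expected answer
entropies within an even and an odd half. Then
$H_0-H_1=2^{1-n}\sum_j(-1)^j\binom njh(j/n)$. This finite difference is nonzero,
because $h$ is continuous on $[0,1]$ and $h^{(n)}<0$ on $(0,1)$. At an unseen
prompt in the first world, a policy with mass $a$ on the first half has expected
objective at least
\[
 F(a)=\beta\log2-h(a)-\alpha\big(aH_0+(1-a)H_1\big).
\]
This follows from convexity and symmetry, with equality for the policy that is
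uniform within each half. In the second world the bound is $F(1-a)$.

Let $\Pi$ consist of the two policies that minimize these bounds. Since $F$ is
convex, the average of $F(a)$ and $F(1-a)$ is at least $F(1/2)$. Since
$F'(1/2)\ne0$, we have $F(1/2)>\min F$. The objective is bounded, so seen and
repeated prompts have a negligible effect when $\mathcal D$ is uniform on a large
enough set. Take $c_{K,\beta}=(F(1/2)-\min F)/2$.
\end{proof}

\section{Choosing the Group Size: Practical Guidance}\label{sec:guidance}

Up to logarithms, Theorem~\ref{th:main} says that the number of prompts needed
for a small excess $\epsilon$ is
\[
 N\asymp\frac d\epsilon+\frac d{\epsilon^{1/\beta}}
 \Big(\frac{S^{\alpha/\beta}}K+\frac S{K^2}\Big)\qquad(K\ge2).
\]
The factor $1/K^2$ is still present, but more prompts can pay for it. Now fix the
total number $NK$ of rollouts. The middle term of \eqref{eq:rate} is then fixed,
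the first grows with $K$, and the last shrinks.

\paragraph{Strong Diversity Weight ($\alpha\ge\beta$).} The middle term already
dominates at $K=2$. Groups of two, spread over as many prompts as possible, are
minimax optimal up to logarithms.

\paragraph{Weak Diversity Weight ($\alpha<\beta$).} Larger groups can help,
because they produce more collisions per rollout. The benefit ends by
$K\approx S^{1-\alpha/\beta}$, however small the target error is.

\paragraph{An Implementable Loss.} Algorithm~\ref{alg} compares all pairs of
candidates, computes exact averages under $\pi_0$, and samples from $\pi_0$
conditioned on known sets. It is not computationally efficient, and we have not
optimized its logarithmic factors. The loss \eqref{eq:loss} needs only three
ordinary rollouts and their log-likelihoods. It is exact, although by
Proposition~\ref{prop:samplers} it cannot attain the worst-case rate.

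\section{Conclusion}

We determined, up to logarithms, the minimax error of entropy-regularized ALFT
for every group size. When the policy class contains the optimum, the bias of the
logarithmic reward is no obstacle to learning: two rollouts per prompt give
convergence to the exact optimum, and one does not. Without realizability, every
fixed group size leaves an error floor. It remains open whether an efficient
algorithm attains the optimal rate, and which other answer-level functionals can
be optimized exactly with groups of constant size.

\begin{thebibliography}{99}\small

\bibitem[Andersen(1970)]{Andersen}
E.~B. Andersen. Asymptotic properties of conditional maximum-likelihood
estimators. \emph{Journal of the Royal Statistical Society B}, 1970.

\bibitem[Arzhantsev et~al.(2026)]{Arzhantsev}
A.~Arzhantsev, O.~Sakhi, and N.~Chopin. Self-consistency via marginal sharpening.
arXiv:2605.28142, 2026.

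\bibitem[Birg\'e(2006)]{Birge}
L.~Birg\'e. Model selection via testing: an alternative to (penalized) maximum
likelihood estimators. \emph{Annales de l'IHP Probabilit\'es et Statistiques},
2006.

\bibitem[Canonne et~al.(2015)]{CRS}
C.~Canonne, D.~Ron, and R.~Servedio. Testing probability distributions using
conditional samples. \emph{SIAM Journal on Computing}, 2015.

\bibitem[Dai et~al.(2017)]{Dai}
B.~Dai, N.~He, Y.~Pan, B.~Boots, and L.~Song. Learning from conditional
distributions via dual embeddings. \emph{AISTATS}, 2017.

\bibitem[Gao et~al.(2026)]{Gao}
J.~Gao, Y.~Shi, P.~Hu, and E.~M. Harrison. When rewards depend on the group, GRPO
plays a tournament. arXiv:2611.02404, 2026.

\bibitem[Goldreich and Ron(2000)]{GR}
O.~Goldreich and D.~Ron. On testing expansion in bounded-degree graphs. ECCC
TR00-020, 2000.

\bibitem[Hoeffding(1948)]{Hoeffding}
W.~Hoeffding. A class of statistics with asymptotically normal distribution.
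\emph{Annals of Mathematical Statistics}, 1948.

\bibitem[Huang et~al.(2024)]{Huang}
A.~Huang, A.~Block, D.~J. Foster, D.~Rohatgi, C.~Zhang, M.~Simchowitz, J.~T. Ash,
and A.~Krishnamurthy. Self-improvement in language models: the sharpening
mechanism. arXiv:2412.01951, 2024.

\bibitem[Jiao et~al.(2015)]{Jiao}
J.~Jiao, K.~Venkat, Y.~Han, and T.~Weissman. Minimax estimation of functionals of
discrete distributions. \emph{IEEE Transactions on Information Theory}, 2015.

\bibitem[Lanchantin et~al.(2025)]{Lanchantin}
J.~Lanchantin et~al. Diverse preference optimization. arXiv:2501.18101, 2025.

\bibitem[Le~Cam(1973)]{LeCam}
L.~Le~Cam. Convergence of estimates under dimensionality restrictions.
\emph{Annals of Statistics}, 1973.

\bibitem[Mohri, Schneider, and Wu(2026)]{MSW}
M.~Mohri, J.~Schneider, and Y.~Wu. Distributional alignment games for
answer-level fine-tuning. arXiv:2604.27166, 2026.

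\bibitem[Mohri, Schneider, and Zhong(2026)]{MSZ}
M.~Mohri, J.~Schneider, and Y.~Zhong. Generalized distributional alignment games
for unbiased answer-level fine-tuning. arXiv:2605.02435, 2026.

\bibitem[Prasad et~al.(2024)]{Prasad}
A.~Prasad et~al. Self-consistency preference optimization. arXiv:2411.04109,
2024.

\bibitem[Rafailov et~al.(2023)]{DPO}
R.~Rafailov et~al. Direct preference optimization: your language model is
secretly a reward model. \emph{NeurIPS}, 2023.

\bibitem[Tajwar et~al.(2026)]{Tajwar}
F.~Tajwar, G.~Zeng, et~al. Maximum likelihood reinforcement learning.
arXiv:2602.02710, 2026.

\bibitem[van Opheusden et~al.(2020)]{IBS}
B.~van Opheusden, L.~Acerbi, and W.~J. Ma. Unbiased and efficient log-likelihood
estimation with inverse binomial sampling. \emph{PLOS Computational Biology},
2020.

\bibitem[Wu and Yang(2016)]{WuYang}
Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via
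best polynomial approximation. \emph{IEEE Transactions on Information Theory},
2016.

\end{thebibliography}
\end{document}
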